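# Extremum Problems of Directed Information: The Price of One Distribution for All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback capacity and the non-anticipative rate distortion function are limits of finite horizon extrema of directed information. This paper asks how closely a single causal distribution on the infinite product space can approach these limits. For rate distortion, the source is any process without feedback on Polish alphabets, and the distortion is additive and does not involve past reproductions. If rate $R$ and distortion $D$ are attainable at every large horizon, then the infimum over single channels of asymptotic rate plus distortion is at most
$$\min_{0<w\le1}e^w\,[D+R(1-\log w)].$$
Nonstationary finite alphabet sources show that this bound is exact for all $R,D>0$. If distortion is instead constrained, and allowed to grow by a factor $\kappa$, the worst-case rate factor equals $e$ exactly when $\kappa\ge e$. It is asymptotic to $1/(2(\kappa-1))$ as $\kappa\downarrow1$. For capacity without a cost constraint, no constant factor is possible, and a convergence test gives the growth that can always be guaranteed.

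## I. Introduction

For sequences $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$, directed information [1], [2] is
$$I_n\triangleq I(X^n\to Y^n)=\sum_{i=1}^n I(X^i;Y_i|Y^{i-1}).$$
It is determined by a feedback channel ${\bf P}=\{p_i(dx_i|x^{i-1},y^{i-1})\}_{i\ge1}$ and a forward channel ${\bf Q}=\{q_i(dy_i|y^{i-1},x^i)\}_{i\ge1}$. Charalambous and Stavrou [3], [4] construct such channels on infinite products of Polish spaces and study the two problems below. As in [4], a lower or upper limit is used where the limit may not exist. Logarithms are natural.

**Feedback Capacity.** For fixed ${\bf Q}$ and no cost constraint,
$$C_n\triangleq\sup_{\bf P}I_n({\bf P}),\qquad C^f\triangleq\liminf_{n\to\infty}C_n/n .\tag{1}$$

**Non-Anticipative Rate Distortion.** Fix a source, that is, a ${\bf P}$ which ignores the outputs, and Borel functions $d_i(x^i,y_i)\in[0,\infty]$. With $\Delta_n({\bf Q})\triangleq\sum_{i\le n}\mathbb E\,d_i(X^i,Y_i)$,
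$$R_n(D)\triangleq\inf\{I_n({\bf Q}):\Delta_n({\bf Q})\le nD\},\qquad R^c(D)\triangleq\limsup_{n\to\infty}R_n(D)/n .\tag{2}$$

The existence theorems of [3] concern each $n$ separately, so the extremal distribution may depend on the time at which it will be stopped. To remove this dependence, say that ${\bf Q}$ *achieves* $(R,D)$ if $\limsup I_n/n\le R$ and $\limsup\Delta_n/n\le D$, and put
$$R^\infty(D)\triangleq\inf\{R:\text{some }{\bf Q}\text{ achieves }(R,D)\},\qquad L^\infty\triangleq\inf_{\bf Q}\limsup_{n\to\infty}\frac{I_n+\Delta_n}{n}.$$
In $L^\infty$ the Lagrange multiplier has been absorbed into $d_i$.

For stationary sources, the interchange of limit and infimum goes back to Gorbunov and Pinsker [5]. It is stated for the non-anticipative rate distortion function in [6, (I.9)] and re-examined for one-sided stationary sources in [7]. The framework of [3] does not assume stationarity, and no earlier bound on the gap in that generality is known to the author. Three questions arise.

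1. Is the infimum $R^\infty(D)$ attained, and is it equal to $R^c(D)$?
2. If the two differ, how much rate and distortion can be lost?
3. When $C^f>0$, how fast can directed information be made to grow under a single ${\bf P}$?

The infimum is attained whenever it is finite (Theorem 1), but it can exceed $R^c(D)$ by an arbitrarily large factor, even for a scalar Gaussian source (Theorem 3). The main results concern the second question. Theorem 4 gives the exact worst case for $L^\infty$. Theorem 5 gives it for $R^\infty$ when the distortion is relaxed by a factor of at least $e$, and to leading order when that factor tends to one. Theorem 2 answers the third question.

Several ideas come from online algorithms. When distortion is absent, the scheduling problem of Section III-B is online bidding, whose optimal randomized ratio $e$ is known [8]. The lower bound $1/(2(\kappa-1))$ uses the mechanism of bidding with a predicted target [9]. Mixing over scales, as in Theorem 2, is familiar from online search [10], and gaps between limit values and single strategies are known in dynamic programming [11]. The added difficulty here is that each finite horizon channel may place its distortion anywhere in time, and that all horizons must be served together.

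Section II describes switching between causal channels. Section III derives the properties needed later, and Section IV applies them to (1) and (2).

## II. Causal Channels and Switching

All alphabets are Polish and all kernels are Borel. No compactness or continuity is assumed. Let ${\bf X}=(X_1,X_2,\dots)$ be a source. Any joint law under which $Y^i\leftrightarrow X^i\leftrightarrow{\bf X}$ is a Markov chain for every $i$ comes from a forward channel, obtained by disintegration. For such a law, the chain rule gives $I_n=I({\bf X};Y^n)$.

**Switched Channel.** Let ${\bf Q}_1,{\bf Q}_2,\dots$ be forward channels. Run all of them on ${\bf X}$, with conditionally independent outputs ${\bf Y}^{(k)}$. Let $\sigma_1,\sigma_2,\dots$ be a random sequence of positive integers, independent of all these variables, and put $Y_i=Y_i^{(\sigma_i)}$. Let $\tau_k(n)$ be the last $i\le n$ with $\sigma_i=k$, or $0$ if there is none. Set $I_0=\Delta_0=0$.

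**Lemma 1.** *The sequence ${\bf Y}$ is the output of a forward channel ${\bf Q}$, and*
$$I_n({\bf Q})\le\mathbb E\sum_kI_{\tau_k(n)}({\bf Q}_k),$$
$$\Delta_n({\bf Q})=\sum_{i\le n}\sum_k\Pr(\sigma_i=k)\,\mathbb E_{{\bf Q}_k}d_i\le\mathbb E\sum_k\Delta_{\tau_k(n)}({\bf Q}_k).$$

*Proof.* The conditional law of $Y^i$ given ${\bf X}$ depends only on $X^i$, so ${\bf Q}$ exists. By independence, $I({\bf X};Y^n)\le I({\bf X};Y^n|\sigma^n)$. Given $\sigma^n$, the output $Y^n$ is a function of the prefixes of length $\tau_k(n)$ of finitely many ${\bf Y}^{(k)}$. Now use $I({\bf X};U,V)\le I({\bf X};U)+I({\bf X};V)$, valid when $U\leftrightarrow{\bf X}\leftrightarrow V$. The distortion statement follows from the independence of $\sigma$ and from $d_i\ge0$. ∎

## III. Properties of Directed Information over Many Horizons

### A. Closedness of the Achievable Set

**Theorem 1.** *For every source, the set of achievable pairs $(R,D)\in[0,\infty)^2$ is closed. In particular, $R^\infty(D)$ is attained when it is finite.*

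*Proof.* Let $(R,D)$ lie in the closure. Choose ${\bf Q}_k$ and $m_k$ such that
$$I_n({\bf Q}_k)\le(R+1/k)n,\qquad \Delta_n({\bf Q}_k)\le(D+1/k)n\qquad(n\ge m_k).$$
Choose integers $t_k\ge\max(m_k,m_{k+1})$ with $t_{k+1}\ge2^kt_k$. Let $\nu_0=0$, let $\nu_k$ be uniform on $\{t_k,2t_k,\dots,2^{k-1}t_k\}$, and set $\sigma_i=k$ for $\nu_{k-1}<i\le\nu_k$.

The possible switching times at least double from one to the next, and their probabilities tend to zero. Hence $S_n\triangleq\mathbb E\sum_k\nu_k1\{\nu_k<n\}=o(n)$. For $n\ge m_1$, Lemma 1 gives
$$I_n\le n\,\mathbb E(R+1/\sigma_n)+(R+1)S_n=Rn+o(n).$$
In the same way, $\Delta_n\le Dn+o(n)$. ∎

### B. Schedules

Suppose $R^c(D)<R<\infty$. Then there are $T_0$ and channels ${\bf Q}_T$, $T\ge T_0$, with $I_T({\bf Q}_T)\le RT$ and $\Delta_T({\bf Q}_T)\le DT$. Put $\delta_{T,i}=\mathbb E_{{\bf Q}_T}d_i$ for $i\le T$. For $T<T_0$, put ${\bf Q}_T={\bf Q}_{T_0}$ and $\delta_{T,i}=0$. For all $T$,
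$$\sum_{i\le T}\delta_{T,i}\le DT.\tag{3}$$

A *schedule* is a random integer sequence with $\sigma_i\ge i$. Define
$$A_n\triangleq\mathbb E\,[\text{sum of the distinct values among }\sigma_1,\dots,\sigma_n],\qquad B_n\triangleq\mathbb E\sum_{i\le n}\delta_{\sigma_i,i}.$$
By Lemma 1, the switched channel satisfies
$$I_n\le RA_n+RT_0^2,\qquad\Delta_n\le B_n+DT_0.\tag{4}$$
The next lemma reduces a guarantee at all horizons to a guarantee at one random horizon of known law.

**Lemma 2.** *Let $a,c\in[0,\infty)$ and $c'\in(0,\infty]$, with $a>0$ or $c'<\infty$. Suppose that for every $N$ and every strictly positive probability vector $\pi$ on $\{1,\dots,N\}$ there is a schedule of length $N$, with values at most $N$, such that*
$$\sum_{n\le N}\frac{\pi_n}{n}(aA_n+B_n)\le c,\qquad A_n\le c'n\quad(n\le N).$$
*Then some infinite schedule satisfies $aA_n+B_n\le cn$ and $A_n\le c'n$ for all $n$.*

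*Proof.* For fixed $N$, the laws of such schedules obeying $A_n\le c'n$ form a nonempty polytope. The displayed sum is bilinear in this law and $\pi$. Its minimum over the polytope is continuous in $\pi$, so it is at most $c$ for every $\pi$. The minimax theorem gives one law with $aA_n+B_n\le cn$ for all $n\le N$.

Under these laws, $\mathbb E\sigma_i\le A_i$ is bounded uniformly in $N$ for each $i$. A diagonal subsequence therefore converges in finite-dimensional distributions to an infinite schedule. Fatou's lemma preserves both bounds. ∎

For a given $\pi$, write
$$\beta_i\triangleq\sum_{n=i}^N\pi_n/n,\qquad\text{so that}\qquad\sum_{i\le N}\beta_i=1.$$
Then $\sum_n\pi_nB_n/n=\sum_i\beta_i\,\mathbb E\delta_{\sigma_i,i}$. In $\sum_n\pi_nA_n/n$, a value $T$ first used at time $i$ contributes $T\beta_i$.

### C. A Lower Bound for Cyclic Registers

A *register* $W$ of length $b$ consists of $b$ independent uniform symbols from $\{1,\dots,s\}$, where $s\ge2$. Let $W(i)$ be its symbol in position $i\bmod b$.

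**Lemma 3.** *For any $Y^n$ jointly distributed with $W$, and any set $S\subseteq\{1,\dots,n\}$ of $b$ consecutive times,*
$$\sum_{i\in S}\Pr(Y_i=W(i))\le\frac{I(W;Y^n)+b\log2}{\log s}.$$

*Proof.* The symbols $W(i)$, $i\in S$, are independent, so $I(W;Y^n)\ge\sum_{i\in S}I(W(i);Y_i)$. By Fano's inequality, each term is at least $\Pr(Y_i=W(i))\log s-\log2$. ∎

If a source is a function of independent registers $W_k$, then independence and data processing also give
$$I_n\ge\sum_kI(W_k;Y^n).\tag{5}$$

## IV. Extremum Problems with a Single Distribution

### A. Feedback Capacity

The next theorem identifies the growth that positive capacity guarantees.

**Theorem 2.** *Let $(a_n)$ be positive and nondecreasing.*

1. *If $\sum_na_n/n^2<\infty$, then every channel with $C^f>0$ has a ${\bf P}$ with $I_n({\bf P})/a_n\to\infty$.*
2. *There is a deterministic binary channel with $C_n/n\to\frac12\log2$ for which $\sum_nI_n({\bf P})/n^2<\infty$ for every ${\bf P}$. On this channel $I_n({\bf P})/n\to0$, and $\liminf I_n({\bf P})/a_n=0$ whenever $\sum_na_n/n^2=\infty$.*

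*Proof.* 1) Choose $c>0$ and ${\bf P}_k$ with $I_{2^k}({\bf P}_k)\ge c2^k$ for large $k$. The hypothesis implies $\sum_k2^{-k}a_{2^{k+1}}<\infty$. Hence there is a probability vector $\lambda$ with $\lambda_k2^k/a_{2^{k+1}}\to\infty$.

Draw $Z\sim\lambda$ and use ${\bf P}_Z$. The resulting law of $({\bf X},{\bf Y})$ is generated by ${\bf Q}$ and some feedback channel ${\bf P}$. Since $Z\leftrightarrow(X^i,Y^{i-1})\leftrightarrow Y_i$,
$$I(X^i;Y_i|Y^{i-1})=I(Z,X^i;Y_i|Y^{i-1})\ge I(X^i;Y_i|Y^{i-1},Z).$$
This is the concavity property of [3]. It gives $I_n({\bf P})\ge\lambda_kc2^k$ for large $k$ and $2^k\le n<2^{k+1}$.

2) Use Elias's prefix code [12], in which the integer $T\ge1$ has a codeword of length $2\lfloor\log_2T\rfloor+1$. Let $T$ be the integer whose codeword begins the input, with $T=\infty$ if there is none. The channel outputs $Y_i=X_i$ if that codeword ends before time $i$ and $T/2<i\le T$. Otherwise it outputs $0$.

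If $T\ge2n$, then $Y^n=0$. Conditioning on $\min(T,2n)$ gives
$$I_n\le H(Y^n)\le\log(2n)+\log 2\cdot\mathbb E\big[\min(T,\tfrac{n+1}2)\,1\{T<2n\}\big].$$
The codeword of $n$ followed by fair bits yields $I_n=\lceil n/2\rceil\log2$ for large $n$. Thus $C_n/n\to\frac12\log2$.

Since $\sum_{n>T/2}T/n^2\le4$ for finite $T$, the series $\sum I_n/n^2$ converges. Finally, $I_n$ is nondecreasing, so $I_n/n\le\sum_{m\ge n}I_m/m^2\to0$. ∎

### B. Non-Anticipative Rate Distortion: A Gaussian Example

In the following example every finite horizon problem has a minimizer and the limit in (2) exists.

**Theorem 3.** *Let $X_1,X_3,X_5,\dots$ be independent $N(0,1)$ variables, let $X_{2i}=X_i$, and let $d_i=(x_i-y_i)^2$. For $0<D<1$,*
$$R^\infty(D)=\tfrac14\log\tfrac1D,\qquad\lim_n\frac{R_n(D)}n=\sum_{j>\theta}2^{-j-2}\log\frac j\theta,$$
*where $\theta>0$ solves $D=\sum_{j\ge1}2^{-j-1}\min(j,\theta)$. Moreover, $R^\infty(D)/R^c(D)\to\infty$ as $D\uparrow1$.*

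*Proof.* Let $r(\delta)=\frac12\log^+(1/\delta)$. Suppose the variable $X_m$, $m$ odd, appears $j_m$ times in $X^n$, with mean distortion $\delta_m$ over these appearances. By independence, $I_n\ge\sum_mr(\delta_m)$. This bound is met causally by applying the Gaussian test channel at the first appearance and repeating its output. Therefore
$$R_n(D)=\min\Big\{\sum_mr(\delta_m):\sum_mj_m\delta_m\le nD\Big\}.$$
Reverse water-filling gives $\delta_m=\min(1,\theta_n/j_m)$.

There are $n2^{-j-1}+O(1)$ odd $m$ with $j_m=j$, and none with $j_m>1+\log_2n$. The function defining $\theta$ is continuous and strictly increasing. Hence $\theta_n\to\theta$, and the limit formula follows.

Taking all $\delta_m=D$ achieves $(r(D)/2,D)$. Conversely, the variables $X_i$ with $2^{k-1}<i\le2^k$ are independent. If $D_k$ is their mean distortion, then $I_{2^k}\ge2^{k-1}r(D_k)$. The condition $\limsup\Delta_n/n\le D$ forces $\liminf D_k\le D$. Thus $R^\infty(D)=r(D)/2$.

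Finally, $\log(j/\theta)\le(j-\theta)/\theta$ gives $R^c(D)\le(1-D)/(2\theta)$, whereas $R^\infty(D)\ge(1-D)/4$. As $D\uparrow1$, $\theta\to\infty$. ∎

### C. The Exact Loss in Rate Plus Distortion

For $R>0$ and $D\ge0$, define
$$\Phi(R,D)\triangleq\min_{0<w\le1}e^w[D+R(1-\log w)].$$
Differentiation shows that the minimizer is the unique $w\in(0,1]$ satisfying
$$D=R\,(1/w+\log w-1),\qquad\text{and then}\qquad\Phi(R,D)=Re^w/w.\tag{6}$$
The function $\Phi$ is continuous and homogeneous of degree one, and $\Phi(R,0)=eR$.

A *finite model* will mean a source on a fixed finite alphabet, a fixed finite reproduction alphabet, and a bounded distortion $d_i=d(x_i,y_i)$.

**Theorem 4.** *Let $R,D\in(0,\infty)$.*

1. *Every source with $R^c(D)\le R$ has $L^\infty\le\Phi(R,D)$.*
2. *For every $\varepsilon>0$, some finite model has $R^c(D)\le R$ and $L^\infty\ge\Phi(R,D)-\varepsilon$.*

*Proof of 1).* By continuity of $\Phi$, it suffices to treat $R^c(D)<R$, so Section III-B applies. Fix $\pi$, and put
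$$z_i=-\log\beta_i,\qquad T(z)=\#\{i\le N:z_i\le z\}.$$
Then $\int_{\mathbb R} T(z)e^{-z}dz=\sum_i\beta_i=1$.

Take $w$ from (6). Let $G=w+\min(V,-\log w)$, where $V$ is exponential with mean one. Direct calculation gives
$$\mathbb EG=1,\qquad\mathbb Ee^G=e^w(1-\log w),\qquad\Pr(G>t)\le e^{w-t}.$$
Let $(\zeta_j)_{j\in\mathbb Z}$ be the stationary renewal process on $\mathbb R$ with gap law $G$. It has intensity one, so for Borel $f\ge0$ Campbell's formula [13] reads
$$\mathbb E\sum_jf(\zeta_j,\zeta_j-\zeta_{j-1})=\int_{\mathbb R}\mathbb Ef(z,G)\,dz.$$
In particular, the first point at or after $z_i$ has density $\Pr(G>z-z_i)$ on $z\ge z_i$.

Set $\sigma_i=T(\zeta_j)$ when $\zeta_{j-1}<z_i\le\zeta_j$. Then $i\le\sigma_i\le N$. Every time $i$ served by $\zeta_j$ has $\beta_i<e^{-\zeta_{j-1}}$, so
$$\sum_n\frac{\pi_n}nA_n\le\mathbb E\sum_jT(\zeta_j)e^{-\zeta_{j-1}}=\mathbb Ee^G\int T(z)e^{-z}dz=e^w(1-\log w).$$
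Next, $\beta_i\Pr(G>z-z_i)\le e^{w-z}$, and $z\ge z_i$ is equivalent to $i\le T(z)$. By (3),
$$\sum_n\frac{\pi_n}nB_n\le e^w\int e^{-z}\sum_{i\le T(z)}\delta_{T(z),i}\,dz\le e^wD.$$
Lemma 2 now applies with $a=R$, $c=\Phi(R,D)$ and $c'=\infty$. The claim follows from (4). ∎

*Proof of 2).* Take $w$ from (6) and write $\Phi=Re^w/w$. For $z\ge0$, let
$$g(z)=\begin{cases}Re^z,&w\le z\le w-\log w,\\ \Phi,&\text{otherwise.}\end{cases}$$
Then $0\le g\le\Phi$, and
$$\int_0^zg(t)\,dt\le Re^z,\qquad\int_0^\infty(\Phi-g(z))e^{-z}dz=D.\tag{7}$$
The inequality holds on $(0,w]$ because $e^z/z$ decreases there. It is an equality on the middle interval, and it persists afterwards because there $\Phi\le Re^z$. The second integral equals $R(1/w-1+\log w)$, which is $D$ by (6).

*The source.* Fix $h>0$ and integers $J\ge1$ and $s\ge2$. For $0\le j<J$, put
$$g_j=\frac{e^{-h}}h\int_{hj}^{h(j+1)}g(z)\,dz\in[0,\Phi].$$
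By (7) and $1-e^{-h}\le h$,
$$\sum_{j=0}^mg_j\le\frac{Re^{hm}}h\le R\sum_{j=-\infty}^me^{hj}\qquad(0\le m<J).\tag{8}$$

Let $T_k=e^{hk}$. For $l\ge0$, call the set of integers in $(T_{l-1},T_l]$ *cell* $l$. Let $W_k$, $k\ge0$, be independent registers of lengths $b_k=\lceil RT_k/\log s\rceil$. For $i$ in cell $l$, set
$$X_i=(W_l(i),\dots,W_{l+J-1}(i))\in\{1,\dots,s\}^J.$$
For a source letter $x=(x(0),\dots,x(J-1))$ and $y\in\{1,\dots,s\}$, set
$$d(x,y)=\Phi-\max\{g_j:x(j)=y\},\qquad\max\emptyset=0.$$

*A known horizon.* Let $n$ lie in cell $k\ge J$. Output $W_k(i)$ whenever it is a coordinate of $X_i$, and a constant otherwise. This channel is causal, and
$$I_n\le b_k\log s\le RT_k+\log s,\qquad\Delta_n\le D'T_k+O(1),$$
where
$$D'=\Phi-(1-e^{-h})\sum_{j=0}^{J-1}e^{-hj}g_j.$$
Since $T_k<e^hn$, it follows that $R^c(D'')\le e^hR$ for every $D''>e^hD'$. By (7), $D'\to D$ as $h\to0$ and $hJ\to\infty$. These conclusions hold for every $s$.

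*A single channel.* Fix any ${\bf Q}$. It may be assumed that $I_n/n$ is bounded. Put $n_l=\lfloor T_l\rfloor$ and
$$u_{k,l}=\frac{I(W_k;Y^{n_l})}{RT_k}.$$
These numbers are uniformly bounded and nondecreasing in $l$.

Let $\langle\cdot\rangle$ be a Banach limit in $l$, that is, a linear shift-invariant functional on bounded sequences which lies between $\liminf$ and $\limsup$. For $j\in\mathbb Z$, put $\bar u_j=\langle u_{l+j,l}\rangle$. Since $u_{l+j+1,l}\le u_{l+j+1,l+1}$, the sequence $\bar u_j$ is nonnegative and nonincreasing. Applying (5) to each finite partial sum gives
$$\langle I_{n_l}/T_l\rangle\ge R\sum_{j=-\infty}^{J-1}e^{hj}\bar u_j.\tag{9}$$

Cell $l$ contains $N_l=(1-e^{-h})T_l+O(1)$ times. For $l\le k<l+J$, cut it into blocks of length $b_k$ and one shorter remainder. Lemma 3 gives
$$\sum_{i\in\text{cell }l}\Pr(Y_i=W_k(i))\le N_l\Big(u_{k,l}+\frac{\log2}{\log s}\Big)+b_k.$$
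Given $\eta>0$, choose $s$ so large that the right side is at most $N_l(u_{k,l}+\eta)$ for all large $l$. This choice depends only on $R,h,J,\eta$. Since $d(x,y)\ge\Phi-\sum_jg_j1\{x(j)=y\}$,
$$\Delta_{n_l}-\Delta_{n_{l-1}}\ge N_l\Big[\Phi-\sum_{j=0}^{J-1}g_j(u_{l+j,l}+\eta)\Big].$$
Divide by $T_l$ and apply $\langle\cdot\rangle$. The left side becomes $(1-e^{-h})\langle\Delta_{n_l}/T_l\rangle$, so
$$\langle\Delta_{n_l}/T_l\rangle\ge\Phi-\sum_{j=0}^{J-1}g_j\bar u_j-\eta J\Phi.\tag{10}$$

Multiply (8) by $\bar u_m-\bar u_{m+1}$ for $m<J-1$, and by $\bar u_{J-1}$ for $m=J-1$. Summing over $m$ gives
$$\sum_{j=0}^{J-1}g_j\bar u_j\le R\sum_{j=-\infty}^{J-1}e^{hj}\bar u_{\max(j,0)}\le R\sum_{j=-\infty}^{J-1}e^{hj}\bar u_j.$$
Adding (9) and (10) therefore yields $L^\infty\ge(1-\eta J)\Phi$.

To finish, apply the construction to $(\lambda R,\lambda D)$ with $\lambda<1$ close to one. First choose $h$ and $J$ so that $R^c(D)\le R$. Then choose $\eta$, and with it $s$, so that $(1-\eta J)\lambda\Phi(R,D)\ge\Phi(R,D)-\varepsilon$. ∎

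### D. The Loss in Rate under a Fidelity Constraint

When rate and distortion are bounded separately, their worst horizons may differ. For $\kappa\ge1$, define
$$\rho(\kappa)\triangleq\sup\frac{R^\infty(\kappa D)}R.$$
The supremum is over all sources and distortions as in (2), and all $R,D\in(0,\infty)$ with $R^c(D)\le R$.

**Theorem 5.** *The following statements hold, and the lower bounds remain valid when the supremum is restricted to finite models.*

1. *$\rho(\kappa)=e$ for $\kappa\ge e$, while $\rho(\kappa)\ge\kappa(1-\log\log\kappa)>e$ for $1<\kappa<e$.*
2. *$\rho(1)=\infty$, and $\rho(\kappa)\ge\dfrac1{2(\kappa-1)}$ for $\kappa>1$.*
3. *$\rho(\kappa)\le\dfrac1{2(\kappa-1)}+O\big((\kappa-1)^{-1/2}\big)$ as $\kappa\downarrow1$.*

*Proof.* For the upper bounds it suffices to treat $R^c(D)<R$. For the lower bounds, let $\rho$ denote the supremum over finite models, and suppose it is finite.

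1\) Use the bidding schedule of [8]. With $U$ uniform on $[0,1]$, let $\sigma_i$ be the least member of $\{\lfloor e^{j+U}\rfloor:j\in\mathbb Z\}$ which is at least $i$. The values used by time $n$ have $e^{j+U}<en$, so
$$A_n\le\int_{-\infty}^{1+\log n}e^zdz=en.$$
By (3), $B_n\le DA_n$. Hence (4) shows that $(eR,eD)$ is achieved, and $\rho(\kappa)\le e$ for $\kappa\ge e$.

Conversely, $L^\infty\le R^\infty(\kappa D)+\kappa D$. Theorem 4 therefore gives $\rho+\kappa D\ge\Phi(1,D)$ for every $D>0$. Letting $D\downarrow0$ shows that $\rho\ge e$ for every $\kappa$.

For $\kappa=e^w$ with $0<w<1$, take $D=1/w+\log w-1$. Then (6) gives $\rho\ge e^w(1-\log w)$. This expression is strictly decreasing on $(0,1]$ and equals $e$ at $w=1$.

2\) Put $a=1/\rho<1$. Fix $0<\eta<a$ and an integer $s$ with $\log s>3/\eta$. Choose positive integers $n_k$ with $\eta n_{k+1}\ge2n_k$ and $n_{k+1}/n_k\to\infty$. Let $W_k$ be independent registers of lengths $b_k=\lceil n_k/\log s\rceil$, and set
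$$X_i=\begin{cases}W_k(i),&\eta n_k<i\le an_k,\\ \sharp,&n_k<i\le(1+\eta)n_k,\\ *,&\text{otherwise.}\end{cases}$$
For $y\in\{1,\dots,s\}$, let $d(\sharp,y)=a/\eta$, and let $d(x,y)=1\{x\ne y\}$ for $x\ne\sharp$.

Measure distortion relative to one unit per letter. The $k$th run of $\sharp$ adds $(a-\eta)n_k+O(1)$. Copying $W_k$ while it is shown saves the same amount, up to $O(1)$.

For a horizon $n_k\le n<n_{k+1}$, copy $W_1,\dots,W_k$ and output a constant elsewhere. Then $I_n\le(1+o(1))n$ and $\Delta_n\le n+O(k)$, so $R^c(1+\eta)\le1$. By the definition of $\rho$ and Theorem 1, some ${\bf Q}$ achieves $(\rho,\kappa(1+\eta))$.

Cut $(\eta n_k,an_k]$ into blocks of length $b_k$ and a remainder. By Lemma 3 and (5), the expected number of matches under ${\bf Q}$ in a block ending at time $t$ is at most
$$b_k\Big(\frac{(\rho+o(1))t}{n_k}+\frac{\log2}{\log s}\Big).$$
Each time $i$ in that block has $t\le i+b_k$. The expected total number of matches is thus at most
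$$b_k+\sum_{i\le an_k}\Big(\frac{(\rho+o(1))(i+b_k)}{n_k}+\frac{\log2}{\log s}\Big)\le n_k\Big(\frac a2+\frac3{\log s}+o(1)\Big).$$
For large $k$, the distortion on $(\eta n_k,(1+\eta)n_k]$ is therefore at least $n_k(1+a/2-2\eta)$. It follows that
$$\kappa(1+\eta)^2\ge1+\frac1{2\rho}-2\eta.$$
Letting $\eta\downarrow0$ gives $\kappa\ge1+1/(2\rho)$, which proves both assertions.

3\) Fix $K\ge4$, and put $M=\sqrt K$ and $\chi=1+\frac M{2K(M-1)}$. Given $\pi$, define
$$\psi_i=\sum_{n\le N}\frac{\pi_n}n\min\Big(1,\frac{n^2}{i^2}\Big),\qquad\tilde\beta_i=\beta_i+K^{-2}\psi_i\quad(i\le N),\qquad\tilde\beta_{N+1}=0.$$
Here $\beta_i\le\psi_i$, $\sum_i\psi_i\le2$, and $\psi_i/\psi_n\le(n/i)^2$ for $i\le n$. Consequently
$$\sum_i\tilde\beta_i\le1+2K^{-2},\qquad\frac{\tilde\beta_i}{\tilde\beta_n}\le(1+K^2)\frac{n^2}{i^2}\quad(i\le n\le N).\tag{11}$$

Let $\gamma_T=\tilde\beta_T-\tilde\beta_{T+1}\ge0$. Mark each $T\le N$ independently with probability $\gamma_T/\tilde\beta_T$, so that $N$ is always marked. Let $S_i$ be the first marked integer which is at least $i$. A telescoping product gives $\Pr(S_i=T)=\gamma_T/\tilde\beta_i$ for $T\ge i$.

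Let $U$ be uniform on $[0,1]$ and independent of the marks. The *ladder* of $T$ consists of the top rung $T$ and the lower rungs $\lfloor UT/(KM^k)\rfloor$, $k\ge0$. Its expected sum is at most $\chi T$. Let $\sigma_i$ be the least rung of the ladder of $S_i$ which is at least $i$.

Since $\beta_i\le\tilde\beta_i$, applying (3) to every rung gives
$$\sum_i\beta_i\,\mathbb E\delta_{\sigma_i,i}\le\sum_T\gamma_T\,D\chi T=D\chi\sum_i\tilde\beta_i\le(1+2K^{-2})\chi D.$$

The values used by time $n$ come from the ladders of the marked $T<n$ and from the ladder of $S_n$. They fall into three groups.

- The ladders of the marked $T<n$ contribute to $A_n$ at most
$$\chi\sum_{T<n}T\frac{\gamma_T}{\tilde\beta_T}\le\chi\sum_{T<n}T\log\frac{\tilde\beta_T}{\tilde\beta_{T+1}}=\chi\sum_{i<n}\log\frac{\tilde\beta_i}{\tilde\beta_n}\le\chi n\,[2+\log(1+K^2)].$$
The last step uses (11) and $n^n/n!\le e^n$.
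- Given $S_n=T$, the top rung is used by time $n$ only if $UT/K<n$. This has probability at most $Kn/T$, so the top rung contributes at most $Kn$.
- A lower rung $\lfloor x\rfloor$ of that ladder is used by time $n$ only if $x/M<n$. These rungs sum to at most $nM^2/(M-1)$.

Lemma 2 therefore applies with $a=0$ and
$$c'=K+O(\sqrt K),\qquad c=\Big(1+\frac1{2K}+O(K^{-3/2})\Big)D,$$
where the implied constants are absolute. By (4), the pair $(c'R,c)$ is achieved. The choice $K=\frac1{2(\kappa-1)}+C(\kappa-1)^{-1/2}$, with $C$ a large enough absolute constant, makes $c\le\kappa D$. ∎

**Remark 1.** The converse arguments in Theorems 4 and 5 use (5) but not causality. They therefore survive the replacement of $X_i$ by $(X_i,X_{i+1},\dots)$. The new source is a time-homogeneous Markov chain on a compact alphabet, with a weakly continuous transition kernel and a continuous distortion. Thus time-invariant dynamics, compactness and continuity do not improve the bounds when the initial law is arbitrary.

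**Remark 2.** The restriction that $d_i$ not involve past reproductions cannot be dropped. Take a constant source and binary reproductions. Let $d_i=0$ if $y^i$ begins with the Elias codeword of some $T\ge i$, and let $d_i=1$ otherwise. Then $R^c(D)=0$ for all $D>0$. Along every reproduction sequence, however, $d_i=1$ eventually, so $L^\infty=1$.

## V. Conclusion

In the generality of [3], the limits of the finite horizon extrema need not be attained by any single distribution. For capacity the entire rate can be lost. For non-anticipative rate distortion as defined in (2), the worst case for rate plus distortion is exactly $\Phi(R,D)$. Under a separate fidelity constraint, the pair $(eR,eD)$ is always achievable, and neither factor can be lowered while keeping the other.

The exact value of $\rho(\kappa)$ for $1<\kappa<e$ is not determined here. The extremal models use specially designed distortions and the upper limit in (2). The best constants for Hamming or squared error distortion are also left open.

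## References

[1] H. Marko, "The bidirectional communication theory: A generalization of information theory," *IEEE Trans. Commun.*, vol. 21, 1973.

[2] J. L. Massey, "Causality, feedback and directed information," in *Proc. ISITA*, 1990.

[3] C. D. Charalambous and P. A. Stavrou, "Directed information on abstract spaces: Properties and extremum problems," in *Proc. IEEE ISIT*, 2012, arXiv:1202.0958.

[4] C. D. Charalambous and P. A. Stavrou, "Directed information on abstract spaces: Properties and variational equalities," *IEEE Trans. Inf. Theory*, vol. 62, 2016, arXiv:1302.3971.

[5] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, vol. 9, no. 3, pp. 184–191, 1973.

[6] P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv:1405.1593, 2014.

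[7] M. S. Derpich, M. A. Guerrero, and J. Østergaard, "Stationarity in the realizations of the causal rate-distortion function for one-sided stationary sources," arXiv:1804.03784, 2018.

[8] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[9] M. Degryse, I. Saakour, C. Dürr, and S. Angelopoulos, "The Pareto frontier of randomized learning-augmented online bidding," arXiv:2605.06106, 2026.

[10] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[11] D. Monderer and S. Sorin, "Asymptotic properties in dynamic programming," *Int. J. Game Theory*, vol. 22, 1993.

[12] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[13] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. II, 2nd ed. Springer, 2008.
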